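# A Short Proof of the Multi-Class Deep Boosting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the learning guarantee of Kuznetsov, Mohri and Syed for multi-class convex ensembles, with all of its stated constants. One contraction step treats the loss function, the true label and the maximum over the other labels together. One moment estimate compares an ensemble with a sparse random version of it. The only concentration results needed are Hoeffding's lemma and McDiarmid's inequality. The argument also closes two gaps in the original proof.

## 1 Introduction

Classical margin bounds for a convex ensemble depend on the complexity of the whole base hypothesis set [Schapire et al., 1997, Koltchinskii and Panchenko, 2002]. When that set is a union of $p$ families, Cortes et al. [2014] replaced its complexity by an average over the families, weighted as in the ensemble. Kuznetsov et al. [2014] extended this guarantee to $c$ classes and based their multi-class deep boosting algorithms on it. In their bound, the term involving $\log p$ grows with the number of classes only as $\sqrt{\log c}$.

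Their proof combines a sampling argument with a separate multi-class margin theorem. That theorem needs a modified margin, Talagrand's lemma, a lemma on maxima of function classes, and a decomposition of the sample by label. We keep the sampling and replace those four ingredients by a single two-point inequality.

Section 2 states the guarantee. Section 3 derives it from a deviation bound for one family, which is proven in Section 4. Section 5 compares the argument with earlier ones.

## 2 Learning guarantee

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and let $S$ be a sample of $m$ points drawn i.i.d. from a distribution $\mathcal D$ over $\mathcal X\times\mathcal Y$. We write $\mathrm E_{\mathcal D}$ for the mean under $\mathcal D$ and $\widehat{\mathrm E}_S$ for the average over $S$. The margin, generalization error and empirical margin error of $f\colon\mathcal X\times\mathcal Y\to[0,1]$ are

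$$\rho_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y'),\qquad R(f)=\mathrm E_{\mathcal D}[1_{\rho_f\le0}],\qquad \widehat R_{S,\rho}(f)=\widehat{\mathrm E}_S[1_{\rho_f\le\rho}].$$

For a family $G$ of such functions, let $\Pi_1(G)=\{x\mapsto g(x,y):y\in\mathcal Y,\ g\in G\}$ and

$$\mathfrak R_m(\Pi_1(G))=\frac1m\,\mathrm E\Big[\sup_{\varphi\in\Pi_1(G)}\sum_{i=1}^m\sigma_i\varphi(x_i)\Big]\ge0,$$

where the $\sigma_i$ are independent uniform signs. As usual, suprema are assumed measurable.

Given families $H_1,\dots,H_p$, let $\mathcal F$ be the convex hull of their union. Its elements are written $f=\sum_{t=1}^T\alpha_th_t$, with $\boldsymbol\alpha$ a probability vector and $h_t\in H_{k_t}$.

**Theorem 1** [Kuznetsov et al., 2014]. *Let $H_1,\dots,H_p$, $p>1$, be families of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$, and let $\rho,\delta>0$. With probability at least $1-\delta$ over $S$, every $f=\sum_{t=1}^T\alpha_th_t\in\mathcal F$ satisfies*

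$$R(f)\le\widehat R_{S,\rho}(f)+\frac{8c}\rho\sum_{t=1}^T\alpha_t\mathfrak R_m(\Pi_1(H_{k_t}))+\frac2{c\rho}\sqrt{\frac{\log p}m}+\sqrt{\Big\lceil\frac4{\rho^2}\log\Big(\frac{c^2\rho^2m}{4\log p}\Big)\Big\rceil\frac{\log p}m+\frac{\log\frac2\delta}{2m}}.\tag{1}$$

The statement is vacuous if $\delta\ge1$, if $\rho\ge1$ (the first term is one), or if $c^2\rho^2m\le4\log p$ (the third term is at least one). We exclude these cases from now on.

We use two standard facts.

- *Hoeffding's lemma* [Hoeffding, 1963]. If $X$ takes values in $[0,1]$, then $\mathrm E[e^{b(X-\mathrm EX)}]\le e^{b^2/8}$ for all real $b$.
- *McDiarmid's inequality* [McDiarmid, 1989]. If replacing one point of $S$ changes $Z(S)$ by at most $1/m$, then $\Pr[Z>\mathrm EZ+b]\le e^{-2mb^2}$ for all $b>0$.

## 3 Proof of Theorem 1

We sample from the ensemble as in [Schapire et al., 1997], and group the outcomes by family as in [Cortes et al., 2014, Kuznetsov et al., 2014]. The argument has two parameters, an integer $N\ge1$ and a number $\tau\in(0,\rho/2)$, which are chosen in Section 3.3. Define

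$$w=\rho-2\tau,\qquad\lambda=N\tau,\qquad a=\tau-\frac{\log c}{4\lambda},\qquad\eta=\frac{c^{1/4}e^{-\lambda\tau/2}}{e\lambda w}.$$

Let $\Phi$ equal $1$ on $(-\infty,a]$, equal $0$ on $[a+w,\infty)$, and be linear in between. Write $\ell_g=\Phi\circ\rho_g$.

### 3.1 Sampling

Given $f=\sum_t\alpha_th_t$, draw $t_1,\dots,t_N$ independently according to $\boldsymbol\alpha$ and let $g=\frac1N\sum_jh_{t_j}$. We show that, at every point $(x,y)$,

$$1_{\rho_f\le0}-\eta\ \le\ \mathrm E_g[\ell_g]\ \le\ 1_{\rho_f\le\rho}+\eta.\tag{2}$$

Let $\Delta_{y'}=g(x,y')-f(x,y')$, and let $y^*$ maximize $f(x,y')$ over $y'\ne y$. Then

$$\rho_g-\rho_f\le\Delta_y-\Delta_{y^*},\qquad\rho_f-\rho_g\le-\Delta_y+\max_{y'}\Delta_{y'}.$$

Hoeffding's lemma gives $\mathrm E_g[e^{\pm2\lambda\Delta_{y'}}]\le e^{\lambda^2/(2N)}=e^{\lambda\tau/2}$. Bounding a maximum by a sum then gives $\mathrm E_g[e^{2\lambda\max_{y'}\Delta_{y'}}]\le ce^{\lambda\tau/2}$. Thus, by the Cauchy–Schwarz inequality,

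$$\mathrm E_g[e^{\lambda(\rho_g-\rho_f)}]\le e^{\lambda\tau/2},\qquad\mathrm E_g[e^{\lambda(\rho_f-\rho_g)}]\le\sqrt c\,e^{\lambda\tau/2}.$$

Since $v_+\le e^{\lambda v}/(e\lambda)$ for all real $v$, we obtain

$$\begin{aligned}
\mathrm E_g[1-\ell_g]&\le\frac{\mathrm E_g[(\rho_g-a)_+]}w\le\frac{e^{-\lambda a}\,e^{\lambda\tau/2}}{e\lambda w}=\eta&&\text{if }\rho_f\le0,\\
\mathrm E_g[\ell_g]&\le\frac{\mathrm E_g[(a+w-\rho_g)_+]}w\le\frac{e^{\lambda(a-2\tau)}\sqrt c\,e^{\lambda\tau/2}}{e\lambda w}=\eta&&\text{if }\rho_f>\rho.
\end{aligned}$$

Together with $0\le\ell_g\le1$, these inequalities prove (2).

### 3.2 Union bound

Write $r_k=\mathfrak R_m(\Pi_1(H_k))$. For each sequence $\mathbf k\in\{1,\dots,p\}^N$, let $G_{\mathbf k}=\frac1N(H_{\mathbf k(1)}+\dots+H_{\mathbf k(N)})$. Subadditivity of the supremum gives $\mathfrak R_m(\Pi_1(G_{\mathbf k}))\le\frac1N\sum_jr_{\mathbf k(j)}$.

Apply Theorem 2 (Section 4) to each $G_{\mathbf k}$ with confidence parameter $\delta/p^N$. With probability at least $1-\delta$, for all $\mathbf k$ and all $g\in G_{\mathbf k}$,

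$$\mathrm E_{\mathcal D}[\ell_g]-\widehat{\mathrm E}_S[\ell_g]\le\frac{2c\kappa}w\cdot\frac1N\sum_{j=1}^Nr_{\mathbf k(j)}+\sqrt{\frac{N\log p+\log\frac1\delta}{2m}},$$

where $\kappa=\frac{1+s}{1-s}$ and $s=1/\sqrt{8m}$. On this event, take any $f\in\mathcal F$ and average the inequality over the random $g$ of Section 3.1, with $\mathbf k(j)=k_{t_j}$. By (2),

$$R(f)\le\widehat R_{S,\rho}(f)+\frac{2c\kappa}w\sum_{t=1}^T\alpha_tr_{k_t}+2\eta+\sqrt{\frac{N\log p+\log\frac1\delta}{2m}}.\tag{3}$$

### 3.3 Choice of parameters

It remains to match the constants of (1). Set

$$\epsilon=\frac2\rho\sqrt{\frac{\log p}m},\qquad u=\frac\epsilon c,\qquad L=\log\frac1u>0,\qquad Q(\nu)=\sqrt{2\nu\epsilon^2+\frac{\log\frac1\delta}{2m}}.$$

The third term of (1) is $u$ and the fourth is at least $Q(L)$, so we may assume $u+Q(L)<1$. By the Cauchy–Schwarz inequality,

$$\epsilon\sqrt{2L}<1-u=\int_0^Le^{-v}\,dv\le\sqrt{L/2}.$$

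Hence $\epsilon<\frac12$ and $L>\log4$. Choose

$$\tau=\frac{(6-\epsilon)\rho}{16},\qquad N=\Big\lceil\frac{16L-6}{\rho^2}\Big\rceil.$$

Then $w=(2+\epsilon)\rho/8$. The last term of (3) is $Q(\nu)$ with $\nu=N\rho^2/16$, and $1<L-\frac38\le\nu\le L-\frac5{16}$.

*Complexity term.* Since $m\ge4\log2/\epsilon^2$, we have $s\le\frac{2\epsilon}9\le\frac19$. Therefore $\kappa\le1+\frac\epsilon2=\frac{4w}\rho$, and $\frac{2c\kappa}w\le\frac{8c}\rho$.

*Remaining terms.* Let $\theta=\frac{1+3\epsilon}8\in[\frac18,\frac5{16}]$. We have

$$\lambda w=\frac{\nu(6-\epsilon)(2+\epsilon)}8\ge\frac32,\qquad\frac{\lambda\tau}2=\frac{\nu(6-\epsilon)^2}{32}\ge\Big(\frac54-\theta\Big)\nu\ge\Big(\frac54-\theta\Big)L-\frac{27}{64}.$$

Substituting in the definition of $\eta$ and using $cu=\epsilon$ yields

$$2\eta\le\tfrac43e^{-37/64}c^{1/4}u^{5/4-\theta}=\Big[\tfrac43e^{-37/64}\epsilon^{-3\epsilon/4}\Big]\,u^{1-\theta}(\epsilon^2)^\theta.$$

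The bracket is at most one, because $\epsilon\log\frac1\epsilon\le\frac1e$ and $\frac{37}{64}-\frac3{4e}>0.3>\log\frac43$. The weighted arithmetic-geometric mean inequality now gives $2\eta\le u+\frac5{16}\epsilon^2$. On the other hand, since $Q(\nu)\le Q(L)<1$,

$$Q(L)-Q(\nu)=\frac{2(L-\nu)\epsilon^2}{Q(L)+Q(\nu)}\ge\frac5{16}\epsilon^2.$$

Thus $2\eta+Q(\nu)\le u+Q(L)$, and (3) implies (1). $\square$

The proof shows slightly more: the ceiling in (1) can be dropped, and $\log\frac2\delta$ can be replaced by $\log\frac1\delta$.

## 4 Multi-class deviation bound

In this section, we prove the bound applied in Section 3.2.

**Theorem 2.** *Let $G$ be a family of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$, let $\Phi\colon\mathbb R\to[0,1]$ be $\frac1w$-Lipschitz, and let $\ell_g=\Phi\circ\rho_g$. Put $s=1/\sqrt{8m}$ and $\kappa=\frac{1+s}{1-s}$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

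$$Z:=\sup_{g\in G}\big(\mathrm E_{\mathcal D}[\ell_g]-\widehat{\mathrm E}_S[\ell_g]\big)\le\frac{2c\kappa}w\,\mathfrak R_m(\Pi_1(G))+\sqrt{\frac{\log\frac1\delta}{2m}}.$$

*Proof.* Let $z_i=(x_i,y_i)$, $i=1,\dots,2m$, be i.i.d. with law $\mathcal D$, and let $\sigma_1,\dots,\sigma_{2m}$ be independent uniform signs. Independently for each $i$, toss a fair coin to select either $\{y_i\}$ or $\mathcal Y\setminus\{y_i\}$. Let $\xi_i\in\{-1,0,1\}^c$ have independent uniform signs in the selected coordinates and zeros elsewhere. We will show that

$$(1-s)m\,\mathrm E[Z]\ \le\ \mathrm E\Big[\sup_{g}\sum_{i=1}^{2m}\sigma_i\ell_g(z_i)\Big]\ \le\ \frac2w\,\mathrm E\Big[\sup_g\sum_{i=1}^{2m}\langle\xi_i,g(x_i,\cdot)\rangle\Big]\ \le\ \frac{2c}w(1+s)m\,\mathfrak R_m(\Pi_1(G)).$$

McDiarmid's inequality applied to $Z$ then gives the theorem. The factors $1\pm s$ come from a binomial variable $B$ with parameters $2m$ and $\frac12$, for which

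$$\mathrm E[(B-m)_+]=\mathrm E[(m-B)_+]\le\tfrac12\sqrt{\operatorname{Var}B}=sm.$$

*First inequality.* Draw the signs independently of $S$, and let $B$ count the negative ones. Put $\min(B,m)$ points of $S$, with indices chosen uniformly without replacement, in the first negative positions. Fill all other positions with fresh draws from $\mathcal D$. The resulting $z_i$ are i.i.d. and independent of the signs.

Each point of $S$ is used with probability $q=\mathrm E[\min(B,m)]/m\ge1-s$. Since $\sum_i\sigma_i$ has mean zero, we may center $\ell_g$, after which the fresh points contribute nothing on average. Hence

$$\mathrm E\Big[\sum_{i=1}^{2m}\sigma_i\ell_g(z_i)\ \Big|\ S\Big]=qm\big(\mathrm E_{\mathcal D}[\ell_g]-\widehat{\mathrm E}_S[\ell_g]\big).$$

Take the supremum over $g$, then use Jensen's inequality and $\mathrm E[Z]\ge0$.

*Second inequality.* Fix the points $z_i$ and let $A_i(g)=\frac2w\langle\xi_i,g(x_i,\cdot)\rangle$. For $g,g'\in G$ and $v=g(x_i,\cdot)-g'(x_i,\cdot)$,

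$$\ell_g(z_i)-\ell_{g'}(z_i)\le\frac1w\Big(|v_{y_i}|+\max_{y\ne y_i}|v_y|\Big)\le\mathrm E_{\xi_i}|A_i(g)-A_i(g')|.\tag{4}$$

The last step holds because a sum of numbers with independent uniform signs has mean absolute value at least that of any one term. Thus, for any bounded $U\colon G\to\mathbb R$,

$$\begin{aligned}
2\,\mathrm E_{\sigma_i}\sup_g\big[U(g)+\sigma_i\ell_g(z_i)\big]&=\sup_{g,g'}\big[U(g)+U(g')+\ell_g(z_i)-\ell_{g'}(z_i)\big]\\
&\le\mathrm E_{\xi_i}\big[\sup(U+A_i)+\sup(U-A_i)\big]=2\,\mathrm E_{\xi_i}\sup(U+A_i),
\end{aligned}$$

where the final equality uses the symmetry of $\xi_i$. Apply this for $i=1,\dots,2m$ in turn, with $U$ the sum of the other terms.

*Third inequality.* By subadditivity of the supremum,

$$\mathrm E\Big[\sup_g\sum_i\langle\xi_i,g(x_i,\cdot)\rangle\Big]\le\sum_{y\in\mathcal Y}\mathrm E\Big[\sup_{\varphi\in\Pi_1(G)}\sum_i\xi_{i,y}\varphi(x_i)\Big].$$

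Whatever the value of $z_i$, the coordinate $\xi_{i,y}$ is zero with probability $\frac12$ and is a uniform sign otherwise. Each of the $c$ terms therefore equals $\mathrm E[b_B]$, where $b_j=j\,\mathfrak R_j(\Pi_1(G))$ and $b_0=0$.

For $j\le m$, Jensen's inequality gives $b_j\le b_m$. For $j\ge m$, a sum of $j$ terms is $j/m$ times the average of its $m$-term subsums, so $b_j\le\frac jmb_m$. Hence $\mathrm E[b_B]\le\mathrm E[\max(B,m)]\,b_m/m\le(1+s)b_m$. $\square$

## 5 Relationship with other proofs

**The original proof.** The closest argument is that of Kuznetsov et al. [2014, Appendix B], with which Section 3 shares the sampling and the union bound over families. Inequality (4) does the work of their modified margin $\rho_{\theta,g}$, Talagrand's lemma, the lemma on maxima, and the separate bound for the true label. Since $N$ is fixed in advance, their second union bound, over the number of sampled hypotheses, is not needed. Neither is their optimization of that number through the Lambert function.

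Two steps of that proof do not give (1) as written.

1. Its margin theorem bounds $R(g)-\widehat R_{S,\rho}(g)$, but is applied with the same threshold $\rho/2$ in the true and the empirical error. That version is false in general. On a non-atomic space, arbitrarily small changes of the scores can put the sample above a threshold and almost every other point below it.
2. Its choice of $n$ bounds the sampling error $ce^{-n\rho^2/8}$ by $\frac2\rho\sqrt{(\log p)/m}$, which is $c$ times the third term of (1).

The doubled sample, the coin toss and the arithmetic of Section 3.3 serve only to obtain the stated constants without these two steps.

**Contraction and symmetrization.** Replacing one sign at a time is the method of Meir and Zhang [2003], extended to vectors by Maurer [2016] and Cortes et al. [2016]. The latter paper also gives an ensemble bound for structured prediction, with a different complexity measure and larger constants in the last two terms. The first inequality in the proof of Theorem 2 is a variant of the comparison between balanced and independent signs due to Tolstikhin et al. [2015].

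We have not seen the coin toss between the true label and its competitors used before. On the doubled sample, it lowers the constant $4c$ of the margin theorem of Kuznetsov et al. [2014] to $2c\kappa$, where $\kappa\to1$ as $m\to\infty$. Maximov and Reshetova [2015, Lemma 1] state an inequality that would give $2c$. As written, their induction step omits the true-label score of the examples whose label has already been processed, so we do not rely on it.

**Binary voting classifiers.** Larsen and Schalburg [2025] and Høgsgaard [2026] give tight margin bounds for two classes and a single base family. Those bounds do not contain the weighted complexity term of (1).

## References

C. Cortes, M. Mohri, and U. Syed. Deep boosting. In *ICML*, pages 1179–1187, 2014.

C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016. arXiv:1605.06443.

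W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

V. Kuznetsov, M. Mohri, and U. Syed. Multi-class deep boosting. In *NIPS*, 2014.

K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.

Y. Maximov and D. Reshetova. Tight risk bounds for multi-class margin classifiers. arXiv:1507.03040, 2015.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

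R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. In *ICML*, 1997.

I. Tolstikhin, N. Zhivotovskiy, and G. Blanchard. Permutational Rademacher complexity: a new complexity measure for transductive learning. In *ALT*, 2015. arXiv:1505.02910.
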